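# Adaptive Sensor Placement for Identifiability of Fully Excited Dynamical Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamical networks with a known graph, proper transfer functions on the edges and an excitation at every node. Existing conditions select the measured nodes from the graph alone. They either exclude non-generic network matrices or pay for all of them at once. We let the selection depend on the transfer functions measured so far, which are taken to be exact. Let $p(G)$ be the least number of sensors that identify the network matrix $G$. For a graph with $n$ nodes and cycle rank $\rho$, we give a randomized strategy that identifies *every* admissible $G$ with an expected $O(p(G)\log n\,(\log n+\rho))$ sensors. The overhead is thus $O(\log^2 n)$ for acyclic graphs and for graphs of bounded treewidth. On some acyclic graphs this means $O(\log^3 n)$ sensors for every $G$, whereas a fixed sensor set valid for all $G$ needs $\Omega(n^{1/4})$. For acyclic graphs the order $\log^2 n$ is optimal in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and no deterministic strategy has polylogarithmic overhead. The dependence on $\rho$ is optimal up to a logarithmic factor. For bounded out-degree and arbitrary feedback, the best possible overhead is $\sqrt n$, up to a factor $O(\sqrt{\log n})$.

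## 1. Introduction

Power grids, process plants and distribution systems are often modelled as directed graphs whose nodes carry signals and whose edges carry transfer functions, called *modules* [Van den Hof et al., 2013], [Weerts et al., 2018]. We consider the case in which the graph is known and all nodes are excited. The question is which nodes to measure in order to determine all modules.

Two kinds of answer are available. Vertex-disjoint paths characterize the sensor sets that work for *almost all* network matrices [Hendrickx et al., 2019], and this has led to allocation algorithms [Cheng et al., 2022]. However, as pointed out in [van Waarde et al., 2018], a network with repeated components can be one of the exceptions. That paper asks for a guarantee for *all* network matrices and gives a sufficient condition, based on constrained vertex-disjoint paths. A necessary and sufficient condition followed in [van Waarde et al., 2020]. The stronger guarantee can be expensive, because the sensors must guard against every cancellation that the graph allows, whether or not it occurs.

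We show that the guarantee for all network matrices can be kept at a much lower cost if sensors are placed one after another. Our benchmark is the number $p(G)$ of sensors needed by a designer who knows the true network matrix $G$ and only has to confirm it. No method can use fewer. Assuming exact measurement of transfer functions, we prove the following.

- A randomized strategy identifies every $G$ with an expected $O(p(G)\log n\,(\log n+\rho))$ sensors (Theorem 11). Here $n$ is the number of nodes, and the cycle rank $\rho$ measures how deeply feedback loops are nested. Even for the worst $G$, the saving over fixed sensor sets can be superpolynomial (Proposition 13).
- On any graph, $O(p(G)\log n)+k$ sensors suffice, where $k$ counts the independent algebraic relations among the modules (Theorem 14). For bounded out-degree, an expected $O(\sqrt{n\,p(G)\log n})$ sensors suffice (Theorem 15).
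- With feedback, overheads of order $\rho$ and $\sqrt n$ are unavoidable (Theorem 16). On acyclic graphs, deterministic strategies have worst-case overhead $\Omega(n^{1/3})$, and polynomial-time randomized strategies have worst-case overhead $\Omega(\log^2 n)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 18).

A benchmark of the same kind is used in [Choo et al., 2022] for orienting an acyclic causal graph by interventions. That work assumes faithfulness, which excludes the cancellations at issue here. Our main strategy borrows weight doubling and randomized rounding from [Clarkson, 1995] and from online covering [Alon et al., 2009], [Gupta and Levin, 2020]. There the covering constraints are handed to the algorithm. Here they depend on the modules that are still unknown, and the main task is to extract them from the data.

Section 2 fixes notation and Section 3 formulates the problem. The results are proved in Section 4, and Section 5 concludes.

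## 2. Preliminaries

Let $\mathbb K=\mathbb R(z)$ be the field of real rational functions. Ranks and dimensions are taken over $\mathbb K$. The submatrix of $A$ with rows $\mathcal R$ and columns $\mathcal S$ is $A_{\mathcal R,\mathcal S}$, and $\bullet$ stands for all indices. The support $\operatorname{supp}w$ of a vector is the set of its nonzero positions. The support of a subspace is the union of the supports of its elements. For $x\in\mathbb R^n$ we write $x(\mathcal S)=\sum_{v\in\mathcal S}x_v$.

### 2.1 Graph theory

Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a simple directed graph with $n$ nodes and at least one edge. The out-neighbours of $i$ form the set $\mathcal N_i$.

A *decomposition* of $\mathcal G$ is a family of node sets, called *blocks*, obtained as follows. The top blocks are the strong components of $\mathcal G$, ordered so that every edge between two of them points to the earlier one. In each block $Q$ with $|Q|\ge2$ we choose a *pivot* $\pi(Q)\in Q$. The children of $Q$ are the strong components of the graph induced on $Q\setminus\{\pi(Q)\}$, ordered in the same way, followed by $\{\pi(Q)\}$. The children are blocks too, and the construction is repeated in them.

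The *height* is the largest number of non-singleton blocks containing one node. The least possible height is the *cycle rank* of $\mathcal G$ [Eggan, 1963]. It is zero exactly for acyclic graphs. If the underlying undirected graph has treewidth $t$, repeated removal of balanced separators of size at most $t+1$ gives height at most $(t+1)\log_2 n$.

Given a decomposition, we number the nodes $1,\dots,n$ in the order of the singleton blocks. Every block is then an interval, and a pivot is the last node of its block. Let $\Pi(Q)$ be the set of pivots of the blocks that strictly contain $Q$. Put $R(Q)=\{1,\dots,\max Q\}$ if $|Q|\ge2$, and $R(\{i\})=\{1,\dots,i-1\}$.

**Lemma 1.** *Every edge that starts in $R(Q)\cup Q$ ends in $R(Q)\cup\Pi(Q)$.*

*Proof.* Let $(a,b)$ be such an edge with $b\notin R(Q)$. Then $a\le\max Q\le b$ and $a<b$. Edges between top blocks point to smaller numbers, so there is a smallest block $Q'$ containing $a$ and $b$. These nodes lie in different children of $Q'$, and the order of the children forces $b=\pi(Q')$. The interval $Q'$ contains $\max Q$. It is not contained in $Q$, since either $b>\max Q$ or $|Q|=1$. Blocks are nested or disjoint, so $Q'$ strictly contains $Q$. $\square$

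## 3. Problem statement and motivation

We use the model of [van Waarde et al., 2018],
$$
w(t)=G(q)w(t)+r(t)+v(t),\qquad y(t)=w_{\mathcal C}(t).
$$
Here $q$ is the forward shift, $r$ is a known excitation of all nodes, $v$ is a disturbance and $\mathcal C\subseteq\mathcal V$ is the set of measured nodes, or *sensors*. The network matrix $G\in\mathbb K^{n\times n}$ is *admissible* if:

- **P1.** Its entries are proper.
- **P2.** The entry $G_{ji}$ is nonzero exactly when $(i,j)\in\mathcal E$.
- **P3.** No principal minor of $I-G(\infty)$ vanishes.

Write $T=(I-G)^{-1}$, and call $T_{\bullet j}$ the *response* to node $j$. As usual in identifiability analysis, measuring a node is taken to reveal the corresponding row of $T$ exactly.

**Definition 2.** Let $G$ be admissible. The set $\mathcal C$ *identifies node $i$* if every admissible $\bar G$ with $((I-\bar G)^{-1})_{\mathcal C,\bullet}=T_{\mathcal C,\bullet}$ satisfies $\bar G_{\bullet i}=G_{\bullet i}$. It *identifies $G$* if it identifies every node. The least size of such a set is $p(G)$.

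Let $p_{\rm gen}$ be the least size of a set that identifies almost all $G$, and $p_{\rm all}$ the least size of a set that identifies all admissible $G$. These are the optima for the conditions of [Hendrickx et al., 2019] and [van Waarde et al., 2020], respectively. We have $p_{\rm gen}\le p(G)\le p_{\rm all}$, with equality on the left for generic $G$.

**Example 3.** Take $m$ copies of the first example of [van Waarde et al., 2018], with shared sinks $\beta,\gamma$. In copy $s$, a source feeds two nodes $a_s,b_s$, and each of these feeds both sinks. The sinks must be measured. One of $a_s,b_s$ must also be measured exactly when the four modules leaving these two nodes form a singular matrix. Hence $p_{\rm gen}=2$ and $p_{\rm all}=m+2$, while $p(G)=2+j$ if $j$ copies are singular.

Here the data from the sinks show which copies need repair. Local repair is wasteful in general, however. Suppose instead that $m$ sources feed one singular pair $a,b$ through private relay nodes. Repairing each source at its relays takes $m$ sensors, whereas one sensor at $a$ serves them all. $\blacksquare$

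**Definition 4.** A *strategy* knows $\mathcal G$ and measures nodes one at a time. Each choice may depend on the rows of $T$ obtained so far and on random bits independent of $G$. The strategy may stop only when the measured set identifies $G$. Its *cost* is the size of that set, and its *overhead* is the expected cost divided by $p(G)$.

A strategy therefore determines the true network matrix in every case. Randomness affects only its cost. We ask how small the overhead can be made for all admissible $G$.

**Remark 5.** Transposing $G$ turns measurements into excitations and preserves the cycle rank. Our results thus also bound the number of single-node excitation experiments needed when all nodes are measured, with in-degrees in place of out-degrees.

## 4. Main results

Section 4.1 develops rank conditions, and Section 4.2 derives the main strategy from them. Section 4.3 treats arbitrary feedback, and Section 4.4 proves the lower bounds. In Sections 4.1–4.3, $\mathcal C^*$ denotes a set of size $p=p(G)$ that identifies $G$.

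### 4.1 Rank conditions for a given network matrix

The responses to excitations in $\mathcal N_i$ that are invisible from $\mathcal C$ form the space
$$
Z_i(\mathcal C)=\{w\in\mathbb K^n:\ \operatorname{supp}((I-G)w)\subseteq\mathcal N_i,\ w_{\mathcal C}=0\}.
$$
Its dimension is $|\mathcal N_i|-\operatorname{rank}T_{\mathcal C,\mathcal N_i}$. The next lemma, with its proof, is the pointwise form of Lemma 5 of [van Waarde et al., 2018].

**Lemma 6.** *The set $\mathcal C$ identifies node $i$ if and only if $Z_i(\mathcal C)=0$. In that case $G_{\bullet i}$ is found from $T_{\mathcal C,\bullet}$ by solving a linear system.*

*Proof.* An admissible $\bar G$ produces the same data as $G$ if and only if
$$
T_{\mathcal C,\bullet}(I-\bar G)=I_{\mathcal C,\bullet}.\tag{1}
$$
Column $i$ of (1) is a linear system for $\bar G_{\mathcal N_i,i}$ with matrix $T_{\mathcal C,\mathcal N_i}$. If this matrix has full column rank, the solution is unique. Otherwise, scale a nonzero kernel vector so that it is strictly proper and so that adding it to $G_{\mathcal N_i,i}$ creates no zero entry. This gives another admissible solution. $\square$

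The data reveal the dimension of $Z_i(\mathcal C)$. To place sensors well we need its support, which depends on unknown modules. The following lemma limits this dependence.

**Lemma 7.** *Suppose that every edge starting in $\mathcal R\cup\{i\}$ ends in $\mathcal R\cup\mathcal D$. Then $Z_i(\mathcal D)$ is supported in $\mathcal R\setminus\mathcal D$ and is determined by the columns $G_{\bullet j}$, $j\in\mathcal R$.*

*Proof.* Let $w\in Z_i(\mathcal D)$ and $\mathcal S=\mathcal V\setminus(\mathcal R\cup\mathcal D)$. We have $\mathcal S\cap\mathcal N_i=\emptyset$, $G_{\mathcal S,\mathcal R}=0$ and $w_{\mathcal D}=0$. Hence $(I-G)_{\mathcal S,\mathcal S}\,w_{\mathcal S}=0$, and P3 gives $w_{\mathcal S}=0$. For vectors supported in $\mathcal R\setminus\mathcal D$, the equations defining $Z_i(\mathcal D)$ involve only the stated columns. $\square$

We also need a fractional version of the rank condition.

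**Definition 8.** Let $x\in(0,1]^n$ be a vector of *weights*. A *witness* for node $i$ is a subspace $Y\subseteq Z_i(\emptyset)$ with $x(\operatorname{supp}Y)<\dim Y$. If there is none, $i$ is *covered*. We write $\mathcal D(x)=\{v:x_v=1\}$.

A covered node stays covered when weights increase.

**Lemma 9.** *From $x$ and the space $Z_i(\mathcal D(x))$ one can decide whether $i$ is covered. If it is not, one can compute a witness inside $Z_i(\mathcal D(x))$ that depends only on these two objects. Polynomially many rank computations suffice.*

*Proof.* Let $Y$ be a witness, $a=|\mathcal D(x)\cap\operatorname{supp}Y|$ and $Y'=Y\cap Z_i(\mathcal D(x))$. Then
$$
\dim Y'\ge\dim Y-a>x(\operatorname{supp}Y)-a\ge x(\operatorname{supp}Y'),
$$
so $Y'$ is also a witness. Therefore $i$ is uncovered if and only if
$$
f(\mathcal A)=x(\mathcal V\setminus\mathcal A)-\dim Z_i(\mathcal D(x)\cup\mathcal A)
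$$
is negative for some $\mathcal A\subseteq\mathcal V$. Up to a constant, $f$ is a modular function plus a matroid rank function, so it is submodular. Its unique largest minimizer $\mathcal A$ can be found with polynomially many evaluations [Schrijver, 2000]. If $f(\mathcal A)<0$, take $Z_i(\mathcal D(x)\cup\mathcal A)$. $\square$

We call this subspace the *canonical* witness. The next lemma is a form of matroid sampling [Karger, 1998], proved by the clock argument of [Calinescu et al., 2007].

**Lemma 10.** *Let $i$ be covered and $\lambda>0$. If $\mathcal C$ contains each $v$ independently with probability $\min\{1,\lambda x_v\}$, then $\mathcal C$ fails to identify $i$ with probability at most $|\mathcal N_i|e^{-\lambda}$.*

*Proof.* Give each $v$ an independent exponential clock of rate $x_v$, and let $\mathcal C_t$ consist of the nodes whose clock has rung by time $t$. Since $1-e^{-\lambda x_v}\le\min\{1,\lambda x_v\}$, it suffices to consider $\mathcal C_\lambda$.

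The dimension of $Z_i(\mathcal C_t)$ drops by one whenever a clock in its support rings. This happens at rate $x(\operatorname{supp}Z_i(\mathcal C_t))\ge\dim Z_i(\mathcal C_t)$. Thus $\varphi(t)=\mathbb E\dim Z_i(\mathcal C_t)$ satisfies $\varphi'\le-\varphi$ and $\varphi(0)=|\mathcal N_i|$. The failure probability is at most $\varphi(\lambda)$. $\square$

### 4.2 A strategy governed by the cycle rank

In an acyclic graph, Lemma 7 lets us work upstream from the sinks, since the invisible responses of a node depend only on modules downstream of it. Feedback makes this reasoning circular. We break the circle by measuring pivots: an invisible response vanishes at a measured node, so the modules leaving that node do not affect it. Measuring all pivots would be too costly, and each one used must be charged to $\mathcal C^*$.

**Theorem 11.** *Let $\mathcal G$ have a decomposition of height $\rho$, and put $\ell=\lceil\log_2 n\rceil$ and $\lambda=\lceil3\ln n\rceil$. There is a strategy whose expected cost is at most*
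$$
\ell(\lambda+\rho)\,p(G)+\lambda+1
$$
*for every admissible $G$. Given the decomposition, it uses polynomially many operations in $\mathbb K$, and it runs in polynomial time if the modules have rational coefficients.*

*Proof.* We first define a deterministic process that knows $G$ and updates weights. We then show that a strategy can follow this process from data.

*The reference process.* Start with $x_v=2^{-\ell}$ for all $v$. While some node is uncovered, perform the following round.

1. Let $Q$ be the top block containing the smallest uncovered node.
2. Let $Y$ be the canonical witness of the smallest uncovered node. If $|Q|=1$, go to step 4.
3. Set $x_{\pi(Q)}=1$. If $Q$ still contains an uncovered node, replace $Q$ by its first child containing one and return to step 2. Otherwise go to step 4.
4. Replace $x_v$ by $\min\{1,2x_v\}$ for all $v\in\operatorname{supp}Y$.

In steps 2 and 3 the current block always satisfies
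$$
\Pi(Q)\subseteq\mathcal D(x),\qquad\text{all nodes smaller than }\min Q\text{ are covered}.\tag{2}
$$

Consider the witness $Y$ used in step 4. When it was selected, the weights on its support were powers of two below $1$. By the end of the round each of them has at least doubled. By Lemma 6, no nonzero vector of $Y$ vanishes on $\mathcal C^*$, so $|\mathcal C^*\cap\operatorname{supp}Y|\ge\dim Y$. A weight can double at most $\ell$ times, and therefore
$$
\sum_{\text{rounds}}\dim Y\le p\ell.
$$
In particular, there are at most $p\ell$ rounds. Each uses at most $\rho$ pivots. Step 4 raises the total weight by less than $\dim Y$. Hence, apart from at most $\rho p\ell$ pivots, the nodes have total final weight at most $1+p\ell$.

*The sensors.* Draw independent uniform thresholds $\xi_v\in(0,1]$ and put
$$
\mathcal C(x)=\{v:\xi_v\le\lambda x_v\}.
$$
This set grows with $x$. For the final weights, its expected size is at most
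$$
\rho p\ell+\lambda(1+p\ell).\tag{3}
$$
The reference process does not depend on the thresholds. For each $i$, we may therefore apply Lemma 10 to the first weight vector that covers $i$. Except with probability $|\mathcal E|e^{-\lambda}\le1/n$, the following event $\Omega$ occurs: *at every moment, $\mathcal C(x)$ identifies all covered nodes.*

*Following the process from data.* The strategy maintains $x$ and measures $\mathcal C(x)$. Assume that $\Omega$ occurs and that the strategy has followed the process so far.

For any block $Q$ satisfying (2), it can decide whether $Q$ contains an uncovered node. If some node of $Q$ is not identified, the answer is yes, by $\Omega$. Otherwise all nodes up to $\max Q$ are identified, so their columns of $G$ are known. Lemmas 1 and 7 then give $Z_i(\mathcal D(x))$ for all $i\in Q$, and Lemma 9 gives the answer.

Applied to the top blocks in order, this test performs step 1 or detects termination. Applied to $Q$ and then to its children in order, it performs step 3.

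The witness is needed only on entering step 4, so the strategy postpones its computation until then. There are two cases.

- Step 4 is entered from step 2, with $Q=\{i\}$. The nodes of $R(Q)$ are covered, and hence identified. Lemmas 1, 7 and 9 give $Y$.
- Step 4 is entered from step 3. Let $x^-$ be the weights just before that step. All nodes up to $\max Q$ are now covered, and hence identified. Since $\Pi(Q)\subseteq\mathcal D(x^-)$, Lemmas 1 and 7 give $Z_i(\mathcal D(x^-))$ for all $i\in Q$. Lemma 9 recovers the smallest node left uncovered by $x^-$, together with its canonical witness $Y$.

On $\Omega$, the strategy thus follows the entire process and identifies $G$. To define it in the remaining cases, let it measure all nodes if a required column, child or witness is unavailable, or if it ends without identifying $G$. The complement of $\Omega$ adds at most $n\cdot(1/n)=1$ to (3).

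Every completed round doubles a weight, so there are never more than $n\ell$ rounds. Each consists of linear algebra and submodular minimization, which proves the complexity statement. $\square$

**Corollary 12.** *On acyclic graphs, and on graphs of bounded treewidth with arbitrary edge directions, every admissible $G$ can be identified with an expected $O(p(G)\log^2 n)$ sensors.*

In Example 3, the worst network matrix has $p(G)=p_{\rm all}$. On other graphs, adaptivity helps for every $G$. To show this we use a structure that also appears in the lower bounds. Let $\beta$ be a sink. A *comb* consists of a *head* $u_0$ and *teeth* $u_1,\dots,u_j$, with the edges of the path $u_0,u_1,\dots,u_j,\beta$ and the edge $(u_0,\beta)$. Different combs use the same sink $\beta$, which is not counted as part of any comb.

**Proposition 13.** *For each $m\ge1$ there is an acyclic graph with $n=4m^2+3m+3$ nodes such that $p(G)\le4+\log_2m$ for every admissible $G$, while $p_{\rm all}\ge\sqrt m$.*

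*Proof.* Take sinks $\beta,\gamma,\gamma'$ and nodes $a_j,b_j$ for $j\in\mathbb Z_m$, with edges $(a_j,\gamma)$ and $(b_j,\gamma')$. For each $s\in\mathbb Z_m$ take a comb with $3m$ teeth, whose head also feeds $\gamma$ and $\gamma'$. Assign three of its teeth to each $j$. Two of them feed a new node $y_{sj}$, and the third feeds $b_{j+s}$. The node $y_{sj}$ feeds $a_j$ and $b_{j+s}$.

For every $G$, the three sinks identify all nodes other than the heads. This is immediate for $a_j$, $b_j$ and $y_{sj}$. For a tooth, the response to its successor is nonzero at $\beta$. The response to its other out-neighbour is zero at $\beta$ and nonzero at $\gamma$ or $\gamma'$.

For the head of comb $s$, the space invisible from the sinks has dimension one. It is spanned by the response $w$ to the first tooth, with the sink entries set to zero. If $w$ is nonzero at $y_{sj}$, it is nonzero at $a_j$. Otherwise it is nonzero at $b_{j+s}$. So at least half of the nodes $a_j,b_j$ complete the identification of this head. By averaging, one such node serves at least half of any set of heads. Repeating this gives $p(G)\le3+(1+\log_2m)$.

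Now suppose that $\mathcal C$ contains no tooth of comb $s$, no node $y_{sj}$, and no pair $\{a_j,b_{j+s}\}$. For each $j$ separately, nonzero constant modules can be chosen to make $w$ vanish at either prescribed member of the pair, by a cancellation at $y_{sj}$ or at $b_{j+s}$. Then $\mathcal C$ does not identify the resulting $G$. Each tooth, node $y_{sj}$ or pair $\{a_j,b_l\}$ serves only one value of $s$. Hence $m\le p_{\rm all}^2$. $\square$

### 4.3 Strategies for arbitrary feedback

The motivation in [van Waarde et al., 2018] was that some modules may coincide. We count such coincidences by
$$
k(G)=|\mathcal E|-\operatorname{trdeg}(\mathbb Q(G)/\mathbb Q),
$$
where $\mathbb Q(G)\subseteq\mathbb K$ is the field generated by the modules. For instance, if the modules are algebraically independent apart from $k$ independent equalities, then $k(G)=k$. The next result shows that each coincidence costs at most one extra sensor, even though its nature and location are unknown.

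**Theorem 14.** *On every graph there is a deterministic strategy whose cost is at most $p(G)(1+\ln|\mathcal E|)+k(G)$ for every admissible $G$.*

*Proof.* Put $\delta(\mathcal C)=\sum_i\dim Z_i(\mathcal C)$. Let $\mathcal M_{\mathcal C}$ be the set of solutions $\bar G$ of (1) that vanish outside the edge positions, admissible or not. For $\bar G\in\mathcal M_{\mathcal C}$ with $I-\bar G$ invertible, let $g(v;\bar G)$ be the decrease in $\delta$ that measuring $v$ would cause if $\bar G$ were the true matrix. Let $\hat g(v)$ be its maximum over these $\bar G$. This number is determined by the data. While $\delta>0$, the strategy measures a node $v$ that maximizes $\hat g(v)$.

Call a step *regular* if $g(v;G)=\hat g(v)$. The support of $Z_i(\mathcal C)$ contains at least $\dim Z_i(\mathcal C)$ nodes of $\mathcal C^*$. Hence $\sum_{u\in\mathcal C^*}g(u;G)\ge\delta(\mathcal C)$, and a regular step multiplies $\delta$ by at most $1-1/p$. As in the usual greedy analysis [Wolsey, 1982], there are at most $1+p\ln|\mathcal E|$ regular steps.

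To count the other steps, let $\mathbb F_{\mathcal C}\subseteq\mathbb Q(G)$ be the field generated by the entries of $T_{\mathcal C,\bullet}$. The affine space $\mathcal M_{\mathcal C}$ is parametrized by $\delta(\mathcal C)$ free entries. The other entries are affine functions of these, with coefficients in $\mathbb F_{\mathcal C}$. Therefore
$$
\eta(\mathcal C)=\delta(\mathcal C)-\operatorname{trdeg}(\mathbb Q(G)/\mathbb F_{\mathcal C})
$$
is a nonnegative integer, and $\eta(\emptyset)=k(G)$. We show that $\eta$ never increases and that a step which preserves it is regular.

Let $\mathcal C'=\mathcal C\cup\{v\}$ and $t=\operatorname{trdeg}(\mathbb F_{\mathcal C'}/\mathbb F_{\mathcal C})$. Choose $G'\in\mathcal M_{\mathcal C'}$ with free entries algebraically independent over $\mathbb F_{\mathcal C'}$. This is possible because that field is countable. The determinant of $I-\bar G$ is a polynomial in the free entries that is nonzero at $G$, and hence at $G'$. So $G'$ produces the same rows $T_{\mathcal C',\bullet}$, and $\mathbb F_{\mathcal C'}\subseteq\mathbb Q(G')$. Since $G'\in\mathcal M_{\mathcal C}$,
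$$
t+\delta(\mathcal C')=\operatorname{trdeg}(\mathbb Q(G')/\mathbb F_{\mathcal C})\le\delta(\mathcal C).
$$
Thus $\eta(\mathcal C)-\eta(\mathcal C')=\delta(\mathcal C)-\delta(\mathcal C')-t\ge0$.

If equality holds, the free entries of $G'$ as a point of $\mathcal M_{\mathcal C}$ are algebraically independent over $\mathbb F_{\mathcal C}$. Every minor of $(I-\bar G)^{-1}$ that is nonzero somewhere on $\mathcal M_{\mathcal C}$ is then nonzero at $G'$. This gives $\hat g(v)=g(v;G')=g(v;G)$. Hence at most $k(G)$ steps are not regular. $\square$

When both $\rho$ and $k(G)$ are large, we can balance random sampling against exploration, as is done for local search in [Aldous, 1983].

**Theorem 15.** *On every graph with out-degrees at most $d$, there is a strategy with expected cost $O\big(\sqrt{n\,p(G)\,d\,(d+\log n)}\big)$ for every admissible $G$.*

*Proof.* An *exploration* starts from an unidentified node $i$ and a nonzero $u\in\ker T_{\mathcal C,\mathcal N_i}$. Put $w=T_{\bullet,\mathcal N_i}u$. Measuring a node $v$ reveals $w_v$. Measure $\mathcal N_i$, and then repeatedly measure the out-neighbours of each node found to have $w_v\ne0$. This uses at most $d(1+|\operatorname{supp}w|)$ sensors.

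Apply Lemma 7 with $\mathcal D$ the zero set of $w$ and $\mathcal R$ the set of nonzero nodes found. It shows that all of $\operatorname{supp}w$ has been measured. This support contains a previously unmeasured node of $\mathcal C^*$. So at most $p$ explorations can ever take place.

Put $b=d+2\ln n$. The strategy works in stages $j=1,2,4,\dots$, with $s=\sqrt{nb/(jd)}$. In stage $j$ it measures each node independently with probability $\min\{1,2b/s\}$, and then performs up to $j$ explorations. It finishes no later than the first stage with $j\ge p$.

Consider clocks as in Lemma 10, now all of rate $1$. While $|\operatorname{supp}Z_i|>s$, the dimension of $Z_i$ drops at rate at least $s$. Hence the expectation of $2^{\dim Z_i}\mathbf 1\{|\operatorname{supp}Z_i|>s\}$ decays at exponential rate at least $s/2$. At time $2b/s$ it is at most $2^de^{-b}\le n^{-2}$.

So, except with probability $1/n$, all supports have size at most $s$ after the sampling. The expected cost of the stage is at most
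$$
2nb/s+jd(s+1)+1=O(\sqrt{njdb}),
$$
where we used $j<2n$. Summing over the stages with $j<2p$ proves the bound. $\square$

Running the strategies of Theorems 11, 14 and 15 in turn, one sensor at a time, achieves the best of their bounds within a factor of three.

### 4.4 Lower bounds

In this section, the path edges of every comb have module $1$ and the edge from its head to $\beta$ has module $-1$. A signal entering the head therefore reaches all teeth but cancels at $\beta$.

We first show that the effect of feedback in Theorems 11 and 15 cannot be removed.

**Theorem 16.** *For each $m\ge2$ there is a graph with $n=2m^2-m+1$ nodes, out-degrees at most two and cycle rank less than $m$, with the following property. Every strategy has expected cost at least $m/2$ on some admissible $G$ with $p(G)=2$.*

*Proof.* Take $m$ combs with $2m-2$ teeth each, and write $u_0,u_1,\dots$ for the nodes of comb $u$. In comb $u$, assign a pair of consecutive teeth to each other comb $v$. Both teeth feed $v_0$. Deleting all heads but one leaves an acyclic graph, so the cycle rank is less than $m$.

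For a distinguished comb $c$, define $G^c$ as follows. The second tooth of a pair feeds $v_0$ with module $z^{-1}$. The first does so with module $z^{-1}$ if $v=c$, and with module $-z^{-1}$ otherwise. The graph of $G^c(\infty)$ is acyclic, so $G^c$ is admissible. Substitution in $T(I-G^c)=I$ gives these rows.

- The row of $\beta$ is $0$ at heads and $1$ elsewhere.
- For $v\ne c$, the row of $v_l$ is $1$ at $v_0,\dots,v_l$, it is $z^{-1}$ at the second tooth of every pair feeding $v_0$, and it is $0$ elsewhere.

A signal that traverses all teeth of a comb cancels at every head except $c_0$. So the row of $c_1$ equals $1$ at $c_0,c_1$, and equals $2z^{-1}$ at $u_0,u_1$ for $u\ne c$.

The set $\{\beta,c_1\}$ identifies $G^c$. Indeed, in these two rows, the out-neighbours of a tooth have columns $(1,*)$ and $(0,a)$ with $a\ne0$. The out-neighbours of a head have columns $(1,a)$ and $(1,0)$ with $a\ne0$. One sensor cannot give rank two, so $p(G^c)=2$.

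If $\mathcal C$ misses comb $c$ and another comb $v$, then $T_{\mathcal C,v_0}=0$, and the in-neighbours of $v_0$ are not identified. A strategy must therefore enter comb $c$ or enter all the others.

Fix the random bits. Until comb $c$ is entered, the data do not depend on $c$, and so neither does the order in which combs are entered. Averaged over $c$, the cost is at least $\frac1m\sum_{j=1}^m\min\{j,m-1\}\ge m/2$. Averaging over the random bits completes the proof. $\square$

For acyclic graphs we construct networks that disclose their useful sensor locations one level at a time. Let $U$ be a nonempty finite set of even size, $H$ a finite set of *candidates*, $H_e\subseteq H$ nonempty subsets for $e\in U$, and $L\ge1$ an integer.

The graph has sinks $\beta,\gamma$, a node $\alpha$, the nodes of $H$, and a comb $(t,e,g)$ for every $t\in\{1,\dots,L\}$, $e\in U$ and $g\in H$. The node $\alpha$, the candidates and the heads all feed $\gamma$ with module $1$.

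Comb $(t,e,g)$ has a pair of consecutive teeth for every $(f,h)\in U\times H_e$. The *key* of this pair is the head of comb $(t-1,f,h)$, or $\alpha$ if $t=1$. With $\sigma=\sigma_{t,f,h}$:

- the first tooth feeds $h$ with module $\sigma$ and the key with module $-\sigma$;
- the second tooth feeds the key with module $\sigma$ and $\gamma$ with module $-\sigma$.

This graph is acyclic and has out-degrees at most three. The *shares* $\sigma_{t,f,h}$ are odd integers, so $G$ is admissible. They encode a chain $H=A_1\supseteq\dots\supseteq A_L$, in which $A_L$ meets every $H_e$, through
$$
\sum_{f\in U}\sigma_{t,f,h}=2\cdot\mathbf 1\{h\in A_t\}.\tag{4}
$$

A sensor *touches* $h$ if it is $h$ or lies in a comb $(t,e,h)$. The *record* of a sensor set consists of:

- all shares $\sigma_{1,f,h}$;
- all shares $\sigma_{t,f,h}$ for which $h$ is touched;
- all shares $\sigma_{t+1,f,h}$ for which $A_t\cap H_f$ contains a touched candidate.

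**Lemma 17.** *These networks have the following properties.*

(a) *If $\mathcal B\subseteq A_L$ meets every $H_e$, then $p(G)\le|\mathcal B|+3$.*

(b) *A set that identifies $G$ touches a candidate in $A_L\cap H_e$ for every $e$.*

(c) *The rows $T_{\mathcal C,\bullet}$ are determined by the record of $\mathcal C$.*

*Proof.* The two teeth of a pair cancel at their key. By (4), the response to the head or first tooth of comb $(t,e,g)$ is therefore $1$ on the teeth of that comb and $2$ on $A_t\cap H_e$. It is zero on all other candidates, on all other combs and at $\alpha$.

By induction from the sinks, $(T_{\beta j},T_{\gamma j})$ equals $(1,0)$ if $j$ is a tooth or $\beta$. It equals $(0,1)$ for all other $j$.

(a) Restrict responses to $\mathcal B\cup\{\alpha,\beta,\gamma\}$. The candidates and $\alpha$ are identified because $\gamma$ is measured. The out-neighbours of a head are $\beta$, $\gamma$ and the first tooth. Their responses are independent, since the last has an entry $2$ in $\mathcal B$.

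The out-neighbours of a tooth are its successor, a key, and either a candidate or $\gamma$. Only the successor has a nonzero response at $\beta$. The other two responses both equal $1$ at $\gamma$, so they are independent provided they differ. They do differ: the key $\alpha$ is distinguished at $\alpha$, and any other key by an entry $2$ in $\mathcal B$. Lemma 6 now applies.

(b) Choose $g\in A_L\cap H_e$, and let $i$ be the head of comb $(L,e,g)$. The response to its first tooth, with the sink entries set to zero, is a nonzero element of $Z_i(\emptyset)$. It is supported on the teeth of this comb and on $A_L\cap H_e$. Some sensor must lie in this support.

(c) The rows of $\beta$ and $\gamma$ are fixed, and the row of $\alpha$ involves only shares with $t=1$. The row of a node in comb $(t,f,h)$ is fixed on that comb. Its only other nonzero entries equal $\sigma_{t+1,f,h}$, and occur at the second teeth of pairs whose key is the head of this comb.

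The row of a candidate $h$ involves sums of its own shares. In addition, at a second tooth with share $\sigma_{t+1,f,h'}$, it contains the term $2\sigma_{t+1,f,h'}\mathbf 1\{h\in A_t\cap H_f\}$. All these quantities are determined by the record. $\square$

The proof of parts (ii) and (iii) below adapts the hidden-path construction for online set cover in [Korman, 2004]. Unlike an online algorithm, a strategy may inspect any level at any time. Splitting the information into shares, as in additive secret sharing, keeps such inspection from revealing much.

**Theorem 18.** *Consider acyclic graphs with out-degrees at most three and constant integer modules.*

(i) *For infinitely many $n$ there is such a graph on which every deterministic strategy has cost $\Omega(n^{1/3})$ for some $G$ with $p(G)\le4$.*

(ii) *For infinitely many $n$ there is such a graph on which every strategy has expected cost $\Omega(\log n)$ for some $G$ with $p(G)\le4$.*

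(iii) *There is $\varepsilon>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time strategy has overhead at most $\varepsilon\log^2n$ on all sufficiently large networks of this kind.*

*Proof.* (i) Take $U=\{1,2\}$, $H_1=H_2=H$ and $|H|=L=m$, so that $n=\Theta(m^3)$. Put $\sigma_{t,1,h}=1$ and let (4) determine $\sigma_{t,2,h}$.

We define the chain while running the strategy. When it touches its $s$-th distinct candidate $h_s$, with $s<m$, put $A_{s+1}=A_s\setminus\{h_s\}$. At that point the record depends only on $A_1,\dots,A_{s+1}$. By Lemma 17(c), the answers given are consistent with every continuation of the chain. None of $h_1,\dots,h_s$ lies in $A_m$, so by Lemma 17(b) the strategy cannot stop yet. It must touch all $m$ candidates. Lemma 17(a) gives $p(G)\le4$.

(ii), (iii) Let $\mathcal S$ be a family of subsets covering $U$, and let $\mathrm{opt}$ be the least size of a subcover. Duplicating an element makes $|U|$ even if necessary. Put
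$$
H=\mathcal S\times\{0,1\}^{L-1},\qquad H_e=\{(S,\mu):e\in S\}.
$$
Draw independent uniform strings $\omega_S\in\{0,1\}^{L-1}$. Let $A_t$ consist of the pairs $(S,\mu)$ for which $\mu$ and $\omega_S$ agree in their first $t-1$ bits. The *depth* of $h$ is the largest $t$ with $h\in A_t$. By Lemma 17(a), $p(G)\le\mathrm{opt}+3$.

*Choice of the shares.* Let $\theta=1-1/(2L|H|)$ and fix $f_0\in U$. For $f\ne f_0$, put $\sigma_{t,f,h}=2y_{t,f,h}+1$, where the $y_{t,f,h}$ are independent random integers with probabilities proportional to $\theta^{|y|}$. Equation (4) determines $\sigma_{t,f_0,h}$, which is odd because $|U|$ is even.

Fix $(t,h)$ and prescribe the values of a proper subset of its shares. The probabilities of this event in the cases $h\in A_t$ and $h\notin A_t$ differ by a factor of at most $1/\theta$. If the share $f_0$ is not prescribed, they are equal. Otherwise, shifting one unprescribed $y_{t,f,h}$ by one gives a bijection between the outcomes in the two cases.

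*What the record reveals.* Fix the random bits of the strategy. At any moment, let $\tau$ be the largest $t$ such that the touched candidates meet $A_t\cap H_e$ for all $e$, with $\tau=0$ if there is none. Let $a_S$ be the maximum of $\tau$ and the depths of the touched candidates $(S,\mu)$.

The record contains all shares of $(t,h)$ exactly when $h$ is touched or $t\le\tau+1$. These complete sets of shares prescribe precisely the first $\min\{a_S,L-1\}$ bits of each $\omega_S$.

For strings with these prefixes, the probability of the record is the product, over all $(t,h)$, of the probabilities of the recorded shares. This product varies by a factor of at most $\theta^{-L|H|}\le2$. Conditional on the record, any event concerning the remaining bits thus has at most twice its probability under the uniform distribution.

When a new candidate $h=(S,\mu)$ is touched, give that step the credit $X=\max\{0,\operatorname{depth}(h)-a_S\}$, using the value of $a_S$ before the step. By Lemma 17(c), the choice of $h$ is determined by the preceding record. The event $X\ge j+1$ requires agreement in $j$ unprescribed bits. Hence the conditional expectation of $X$ is at most $1+\sum_{j\ge1}2^{1-j}=3$. The expected total credit is therefore at most three times the expected cost.

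*Extracting a cover.* By Lemma 17(b), $\tau=L$ at termination. At the first moment when $\tau\ge t$, let $\mathcal S_t$ consist of the sets $S$ having a touched candidate in $A_t$. Then $\mathcal S_t$ covers $U$.

For $S\in\mathcal S_t$, consider the step that first touched such a candidate $h$. Before that step $\tau<t$, and so $a_S<t\le\operatorname{depth}(h)$. Charge the pair $(S,t)$ to this step. A step receives at most $X$ charges. Taking expectations, also over the random bits of the strategy, we obtain
$$
L\cdot\mathbb E\min_t|\mathcal S_t|\ \le\ \mathbb E\sum_{t=1}^L|\mathcal S_t|\ \le\ 3\,\mathbb E(\text{cost}).\tag{5}
$$

For (ii), take $|U|=2$ and $\mathcal S=\{U\}$. Then $n=\Theta(L4^L)$ and $p(G)\le4$. By (5), the expected cost is at least $L/3$ for some $G$.

For (iii), put $N=|U|+|\mathcal S|$ and $L=\lceil\log_2N\rceil$, so that $N\le n\le N^{O(1)}$. We can sample $G$, simulate the strategy and compute the covers $\mathcal S_t$ in expected polynomial time. If the overhead is at most $\varepsilon\log^2n$, then (5) gives a cover of expected size $O(\varepsilon\log N)\cdot\mathrm{opt}$. Markov's inequality and repetition give a cover of this order with high probability in polynomial time.

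There is a constant $c>0$ such that approximating set cover within $c\log N$ is NP-hard [Dinur and Steurer, 2014]. For small enough $\varepsilon$, it follows that $\mathrm{NP}\subseteq\mathrm{BPP}$. $\square$

## 5. Conclusions

For fully excited networks with a known graph, a guarantee for all network matrices does not require one sensor set that works for all of them. If sensors are chosen from exact data, every admissible matrix can be identified at an expected cost within a factor $O(\log n\,(\log n+\rho))$ of its own optimum. Randomization is necessary for this, and so is a dependence on feedback.

Some gaps remain. The upper and lower bounds in terms of $\rho$ differ by a logarithmic factor. Without a complexity assumption, our lower bound for acyclic graphs is $\log n$ rather than $\log^2n$. Finally, the strategies use exact rank tests, and we have not treated finite noisy data, for which near-cancellations also matter.
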